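# A Dichotomy for Sparse Recovery under Sorted Null Space Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex penalties such as the sorted $\ell_1$ penalty recover sparse signals under weaker null space conditions than $\ell_1$ minimization, but these guarantees concern global minimizers. We determine which null space conditions permit recovery in polynomial time. The answer covers, up to an arbitrarily small margin, every well-posed condition on the sorted magnitudes of null vectors. There is one type of obstruction, which we call a decoy: a centered sparse signal together with Gaussian noise of matching variance. If a condition excludes decoys, iteratively reweighted sorted $\ell_1$ minimization with polynomially many restarts recovers every sparse signal. If it admits one, recovery is intractable under the randomized Exponential Time Hypothesis. In particular, $\delta_{2k}=1/\sqrt2$ is the exact computational threshold for decoders that use only the feasible set. For matrices of unit spectral norm, the exact threshold is given by a variational formula and lies strictly beyond that of $\ell_1$ minimization.

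**Keywords:** Computational Dichotomy, Iteratively Reweighted $\ell_1$ Minimization, Nonconvex Sorted $\ell_1$, Null Space Property, Sparse Approximation.

## 1 Introduction

We want to find a vector $x\in\mathbb R^n$ with at most $k$ nonzero components from measurements $b=Ax$. Basis pursuit minimizes $\|u\|_1$ subject to $Au=b$. It recovers every such $x$ exactly when

$$\|h_S\|_1<\|h_{S^c}\|_1\quad\text{for all } h\in\ker A\setminus\{0\},\ |S|\le k. \tag{1.1}$$

To go beyond (1.1), Huang, Shi and Yan [1] introduced the nonconvex sorted $\ell_1$ penalty

$$R_\lambda(u)=\sum_i\lambda_i|u|_{[i]},\qquad 0\le\lambda_1\le\dots\le\lambda_n,$$

where $|u|_{[1]}\ge|u|_{[2]}\ge\cdots$ are the sorted magnitudes. Their algorithms reach local minimizers. The recovery guarantees for this penalty [2] concern global minimizers and, like (1.1), are conditions on the sorted magnitudes of null vectors. This leaves a basic question: under which such conditions can the signal actually be computed?

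The answer has a simple description. Split the coordinates of a sparse signal into cells and subtract the mean in each cell. The resulting vector has the same first two moments, cell by cell, as a suitable Gaussian noise. We call the linear combinations of this vector and this noise a *decoy*. A condition is tractable exactly when it rules out every decoy with a positive margin.

Our contributions are the following.

- We give a deterministic polynomial-time algorithm that finds the global minimizer of a nonconvex sorted $\ell_1$ penalty under every well-posed condition that excludes decoys. This result is unconditional.
- We prove that every decoy makes recovery hard under the randomized Exponential Time Hypothesis. The proof hides a vector with any prescribed finite distribution of entries in a subspace whose other directions all look Gaussian.
- We deduce that $\ell_1$ minimization is optimal for all conditions that accept sufficiently spread vectors. Its restricted isometry bound is also optimal among decoders that use only the feasible set.
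- We characterize the threshold for matrices of unit spectral norm, where $\ell_1$ minimization is strictly suboptimal.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $u_T$ for the restriction of $u$ to $T$, and $\odot$ for the componentwise product. The sorted penalty with $j$ zero weights followed by unit weights is $R_j(u)=\sum_{i>j}|u|_{[i]}$. The letter $G$ denotes an independent standard normal variable, and $\bar a=\sqrt{1-a^2}$ for $a\in[-1,1]$.

Inputs $(A,b,k)$ are rational. Recovery on a class of pairs $(A,k)$ is *hard* if no randomized polynomial-time algorithm returns $x$ from $(A,Ax,k)$ with probability at least $2/3$ for every pair in the class and every $k$-sparse $x$. The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$.

### 1.2 Organization

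Section 2 reviews earlier work, and Section 3 states the dichotomy. Its two halves are proved in Sections 4 and 5. Section 6 derives sharp thresholds, and Section 7 concludes.

## 2 Previous Works

Global minimizers of $\ell_p$, $p<1$, succeed under weaker restricted isometry conditions than basis pursuit [3]. Tran and Webster [2] proved null space guarantees for symmetric concave penalties, including $R_\lambda$. For basis pursuit, Cai and Zhang [4] proved that $\delta_{tk}<\sqrt{1-1/t}$ is sufficient and sharp for $t\ge4/3$. Davies and Gribonval [5] had found the extremal examples for $t=2$. These examples limit basis pursuit, but not other algorithms.

The NP-hardness of $\ell_0$ and $\ell_p$ minimization [6,7] is proved without a recovery guarantee on the matrix. Lin, Mirrokni and Woodruff [8] showed, under the Small-Set Expansion Hypothesis, that the exponent of the restricted condition number in sparse least squares cannot be improved. Hardness is also known for the $2\to4$ norm [9] and for the distortion of a subspace [10]. These results do not locate exact thresholds or prescribe the distributions of null vectors.

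For random subspaces, a hidden direction that matches two Gaussian moments is known to defeat statistical query and low-degree algorithms [11,12]. A decoy is this moment condition imposed cell by cell. We show that it is the only obstruction for arbitrary matrices, and we derive its hardness from a worst-case hypothesis.

Turning the failure of one algorithm into a hardness proof follows Raghavendra [13]. Our search combines matrix multiplicative weights [14] with regularity arguments [15] and enumeration over a few directions [16]. The reduction uses short guessed proofs, as in distributed PCPs [17], and the passage from additive energy to subspaces familiar from inverse theorems [18].

## 3 Sorted Null Space Conditions

Fix $k$. For $h\ne0$, $\tau\ge0$ and $s>0$, define

$$\Psi_\tau(h)=\frac1k\sum_i(h_i^2-\tau)_+,\qquad E_h(s)=\frac{\min_{\tau\ge0}\{s\tau+\Psi_\tau(h)\}}{\Psi_0(h)},\qquad L_h=\frac{\|h\|_1/k}{\sqrt{\Psi_0(h)}}. \tag{3.1}$$

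Thus $E_h(s)$ is the fraction of $\|h\|^2$ carried by the $sk$ largest components, interpolated linearly.

A *profile* is a pair $(E,L)$, where $E:(0,\infty)\to[0,1]$ is concave and nondecreasing and $L\ge0$. Put $N_E(s)=\int_0^s\sqrt{E'}\le\sqrt s$. For the profile $(E_h,L_h)$ of a vector, $N_E(s)$ is the sum of its $sk$ largest magnitudes divided by $\sqrt k\|h\|$.

A *sorted null space condition* is any set $\mathcal K$ of profiles. The pair $(A,k)$ *satisfies* $\mathcal K$ if every nonzero null vector has its profile in $\mathcal K$. The standard conditions have this form.

- Condition (1.1) is $L>2N_E(1)$.
- The two-level penalty $\omega\|\cdot\|_1+(1-\omega)R_k$ recovers all $k$-sparse signals when
$$L>2\omega N_E(1)+(1-\omega)N_E(2). \tag{3.2}$$
This follows from the triangle inequality and $R_k(x+h)\ge R_{2k}(h)$.
- The $\ell_2$ null space property is $E(2)\le1-\alpha$.

We call $\mathcal K$ *well posed* if $L-N_E(2)\ge1/C$ on $\mathcal K$ for some $C$. For null vectors this says

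$$\sqrt k\,\|h\|\le C\,R_{2k}(h). \tag{3.3}$$

Condition (3.3) is necessary and sufficient for some decoder, efficient or not, to have the usual $\ell_2/\ell_1$ stability guarantee [19].

For $0<\varepsilon\le1$, let $\mathcal K^\varepsilon$ consist of the profiles $(\tilde E,\tilde L)$ for which some $(E,L)\in\mathcal K$ satisfies

$$|\tilde E-E|\le\varepsilon\ \text{ on }[\varepsilon,1/\varepsilon],\qquad \tilde L\ge(1-\varepsilon)L.$$

Note that $(\mathcal K^{\varepsilon/2})^{\varepsilon/2}\subset\mathcal K^\varepsilon$.

**Lemma 1.** *For fixed $s$, $|N_{\tilde E}(s)-N_E(s)|\to0$ as $\varepsilon\to0$, uniformly over such pairs. Hence, if $\mathcal K$ is well posed, so is $\mathcal K^\varepsilon$ for small $\varepsilon$.*

*Proof.* Along any sequence of such pairs with $\varepsilon\to0$, Helly's theorem gives a subsequence on which $E$ and $\tilde E$ have the same pointwise limit. By concavity, their derivatives converge almost everywhere and are at most $1/r$ at the point $r$. Dominated convergence gives the first claim. The second follows from it and $N_E(2)\le\sqrt2$. ∎

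A *decoy* is a finite list of *types* $(m_j,X_j)$. Here $m_j>0$ is a mass, and $X_j$ is a finitely supported random variable with variance $\sigma_j^2$. We require

$$\sum_jm_j\,\mathbb P(X_j\ne0)\le1,\qquad \sum_jm_j\sigma_j^2>0.$$

The first sum is the *support mass*. A type represents a cell of $m_jk$ coordinates. For $a\in[-1,1]$, put

$$Z_j^a=a(X_j-\mathbb EX_j)+\bar a\,\sigma_jG.$$

Define $\Psi^a_\tau$ and $(E^a,L^a)$ by (3.1), with each sum $\frac1k\sum_i\psi(h_i)$ replaced by $\sum_jm_j\mathbb E\psi(Z_j^a)$. A condition *contains the decoy* if it contains $(E^a,L^a)$ for every $a$.

**Theorem 1 (Dichotomy).** *Let $\mathcal K$ be a well-posed sorted null space condition.*

1. *If $\mathcal K^\varepsilon$ contains no decoy for some $\varepsilon>0$, then for some $\varepsilon'>0$ a deterministic polynomial-time algorithm recovers every $k$-sparse signal whenever $(A,k)$ satisfies $\mathcal K^{\varepsilon'}$.*
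2. *Otherwise, assuming rETH, recovery under $\mathcal K^\varepsilon$ is hard for every $\varepsilon>0$.*

## 4 Iteratively Reweighted $\ell_1$ Minimization with Restarts

We first construct a list of starting points. Until Theorem 2, assume $\|x\|_0\le2k$, $\|x\|^2\le k$ and $V=\ker A\ne\{0\}$. Then $x$ belongs to $\mathcal B=\{u:Au=b,\ \|u\|_1\le2k\}$. Fix a small constant $\theta>0$ and put $\mu=\theta^7$.

A *state* is a point $u\in\mathcal B$ together with a symmetric operator $H$ on $V$. Regard $P=e^H/\operatorname{tr}e^H$ as an $n\times n$ matrix vanishing on $V^\perp$, and let $w$ be a top unit eigenvector of $P$. The state determines the cells

$$T_0=\{i:\max(|u_i|,kP_{ii})\le\theta\},\qquad T_\infty=\{i:\max(|u_i|,kP_{ii})>1/\theta\}.$$

The remaining indices form a set $I$. Split it into *middle cells* according to the square containing $(u_i,kP_{ii})$ in a grid of side $\theta^2$. There are $O(\theta^{-6})$ cells. Since $\sum_i(|u_i|+kP_{ii})\le3k$,

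$$|I|\le3k/\theta,\qquad|T_\infty|\le3\theta k. \tag{4.1}$$

> **Algorithm 1: Starting points.**
> Start with the least-norm point of $\mathcal B$ and $H=0$. Try every sequence of at most $2\mu^{-4}(1+\log n)$ moves of the following two kinds, and list every $u$ encountered.
>
> *Reweighting.* Add to $H$ the compression to $V$ of $\pm\mu\Pi$. Here $\Pi$ is either $ww^T$ or the coordinate projection onto a cell.
>
> *Projection.* Project $u$ onto $\mathcal B\cap\mathcal C$, if this set is nonempty, and reset $H=0$. The set $\mathcal C$ is one of the following:
> - $\{v:\pm\langle z,v-u\rangle\ge\mu\sqrt k\}$, where $z=w$ or $z=\mathbf 1_T/\sqrt{|T|}$ for a cell $T$;
> - $\{v:\|v_{T_0}\|_1\le j\theta k\}$, where $0\le j\le\lceil2/\theta\rceil$.

The search tree has bounded branching and logarithmic depth, so the list has polynomial size.

**Lemma 2.** *Algorithm 1 reaches a state at which $h=x-u$ and $\Sigma=\|h\|^2P$ satisfy $\|h\|^2\le k$ and, for every cell $T$,*

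$$\Big|\sum_{i\in T}h_i\Big|\le\mu\sqrt{k|T|},\qquad \Big|\sum_{i\in T}(h_i^2-\Sigma_{ii})\Big|\le2\mu k,\qquad\|\Sigma\|\le3\mu k. \tag{4.2}$$

*Moreover, some $u'\in\mathcal B$ satisfies $\|u'-u\|\le\mu\sqrt k$ and $\|u'_{T_0}\|_1\le\|x_{T_0}\|_1+\theta k$.*

*Proof.* If $h=0$ at some state, the claims hold there. Otherwise write $\hat h=h/\|h\|$.

Call a projection good if $x\in\mathcal C$ and $u$ moves by at least $\mu\sqrt k$. It decreases $\|x-u\|^2$ by at least $\mu^2k$. Initially $\|x-u\|^2\le k$, so at most $\mu^{-2}$ good projections can occur.

Call a reweighting good if $\pm(\hat h^T\Pi\hat h-\operatorname{tr}P\Pi)\ge2\mu$. The potential $\log\operatorname{tr}e^H-\hat h^TH\hat h$ is nonnegative, and it is at most $\log n$ when $H=0$. By the Golden–Thompson inequality and $e^y\le1+y+y^2$ for $|y|\le1$, a reweighting increases its first term by at most $\pm\mu\operatorname{tr}P\Pi+\mu^2$. A good reweighting therefore decreases the potential by at least $\mu^2$.

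It follows that a maximal sequence of good moves ends within the allowed depth. The absence of good moves gives the first two bounds in (4.2). It also gives $|\langle h,w\rangle|\le\mu\sqrt k$ and $\|\Sigma\|\le\langle h,w\rangle^2+2\mu k$, which imply the third. For $u'$, take the projection with $j=\lceil\|x_{T_0}\|_1/(\theta k)\rceil$. ∎

**Lemma 3.** *Let $(A,k)$ satisfy a well-posed condition $\mathcal K$, and let $\|x\|_0\le(1+\varepsilon/4)k$. Given $\eta>0$, choose $\theta$ sufficiently small in terms of $C,\varepsilon,\eta$. If the state in Lemma 2 has $\|h\|^2>\eta k$, then $\mathcal K^\varepsilon$ contains a decoy.*

*Proof.* Throughout, $o(1)$ tends to zero with $\theta$, uniformly over instances and over $a$. We use the fact that an $o(1)$ change in normalized mean square changes each $\Psi_\tau$ by $o(1)$.

*Part 1: Construction.* Choose $M$ last and very large. Use the following types.

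- For each middle cell $T$, take mass $|T|/k$ and the empirical law of $x_T$. Denote its variance by $\sigma_T^2$.
- Take mass $\theta$ and the symmetric law on $\pm\|h_{T_\infty}\|/\sqrt{\theta k}$.
- Take mass $M$ and the empirical law of $|x_{T_0}|$, padded with zeros to length $Mk$.
- Take mass $M$ and the Bernoulli law with parameter $\theta/M$.

The support mass is at most $1+\varepsilon/2$. We normalize it at the end.

Let $\bar x$ be the vector of cell means of $x$ on $I$. The grid size, (4.1) and (4.2) give

$$\|(u-\bar x)_I\|=O(\theta^{3/2}\sqrt k),\qquad\sum_{T\subset I}\sum_{i\in T}|\Sigma_{ii}-\sigma_T^2|=O(\theta k). \tag{4.3}$$

For the second estimate, compare $\Sigma_{ii}$ successively with its cell average, with $\|h_T\|^2/|T|$, and with $\sigma_T^2$.

*Part 2: Sorted energy.* Draw $g\sim N(0,\Sigma)$ and put $v=ah+\bar ag\in\ker A$. We claim that $\mathbb E\Psi_\tau(v)=\Psi_\tau^a+o(1)$ for each fixed $\tau\ge0$.

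On $I$, this follows from (4.3) and $(\sqrt{\Sigma_{ii}}-\sigma_T)^2\le|\Sigma_{ii}-\sigma_T^2|$. On $T_\infty$, both contributions equal $\|h_{T_\infty}\|^2/k+O(\theta\tau+\mu)$.

On $T_0$ we have $\|u_{T_0}\|^2\le2\theta k$. For $\tau=0$, both contributions are therefore $\|x_{T_0}\|^2/k+o(1)$. Now let $\tau>0$. The at most $2k$ indices in $T_0$ with $x_i\ne0$ satisfy $\mathbb E(v_i-ax_i)^2\le2\theta$. The other indices satisfy

$$\mathbb E(v_i^2-\tau)_+\le\mathbb Ev_i^4/\tau\le6\theta(u_i^2+\Sigma_{ii})/\tau.$$

Thus $T_0$ contributes $\Psi_\tau(ax_{T_0})+o(1)$. For large $M$, the same estimates give this value for the last two types. The claim follows.

The Gaussian Poincaré inequality gives

$$\operatorname{Var}\Psi_\tau(v)\le4\|\Sigma\|\,\mathbb E\|v\|^2/k^2\le12\mu.$$

Hence one realization of $v$ satisfies $\Psi_\tau(v)=\Psi^a_\tau+o(1)$ on any fixed finite grid of $\tau$'s. For $s\in[\varepsilon,1/\varepsilon]$, the minimum in (3.1) can be restricted to $\tau\le2/\varepsilon$. By monotonicity, a sufficiently fine grid approximates it. The denominator is at least $\eta-o(1)$, so $|E_v-E^a|=o(1)$ on this interval.

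*Part 3: The $\ell_1$ norm.* If $\bar a\ge\theta$, the last type makes $L^a$ tend to infinity with $M$. We may thus ensure $L^a\ge\sqrt{n/k}\ge L_v$.

If $\bar a<\theta$, use the null vector $h'=x-u'$ instead. Part 2 with $a=1$ gives $|E_{h'}-E^a|=o(1)$. Put $\Lambda=\|(x-\bar x)_I\|_1+2\|x_{T_0}\|_1$. Lemma 2, (4.1), (4.3) and Cauchy–Schwarz give $\|h'\|_1\le\Lambda+o(k)$.

For $X\ge0$ we have $\mathbb E|X-\mathbb EX|\ge2\mathbb P(X=0)\mathbb EX$. Together with Jensen's inequality, this gives

$$\sum_jm_j\mathbb E|Z_j^a|\ge|a|\sum_jm_j\mathbb E|X_j-\mathbb EX_j|\ge\Lambda/k-o(1).$$

Since $L_{h'}\ge1/C$, we obtain $L^a\ge(1-o(1))L_{h'}$.

Finally, divide all masses by $1+\varepsilon/2$. By concavity, this changes $E^a$ by at most $\varepsilon/2$. It multiplies $L^a$ by at least $1-\varepsilon/4$. The resulting decoy lies in $\mathcal K^\varepsilon$. ∎

We now return to an arbitrary $k$-sparse signal. Fix $B\ge2C/\sqrt\varepsilon$ and $\eta=1/(8(B+C)^2)$, and choose $\theta$ by Lemma 3. Step 3 below is the reweighting step of [1] for the penalty $R_k$.

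> **Algorithm 2: Reweighted $\ell_1$ minimization with restarts.**
> Start with a basic solution of $Av=b$. While $R_k(v)>0$:
> 1. Put $\rho=R_k(v)/k$. Let $v^+$ retain the components of $v$ exceeding $B\rho$ in magnitude.
> 2. Run Algorithm 1 with right-hand side $(b-Av^+)/((B+C)\rho)$.
> 3. For each listed $u$, let $T$ index the $k$ largest magnitudes of $\hat x=v^++(B+C)\rho u$. Find a basic minimizer of $\|v'_{T^c}\|_1$ subject to $Av'=b$.
> 4. Replace $v$ by the minimizer with the smallest $R_k(v')$.

**Theorem 2.** *If $\mathcal K$ is well posed and $\mathcal K^\varepsilon$ contains no decoy, Algorithm 2 returns $x$ in polynomial time whenever $(A,k)$ satisfies $\mathcal K$.*

*Proof.* By (3.3), $\|v-x\|\le C\rho\sqrt k$. Hence $v^+$ has at most $C^2k/B^2\le\varepsilon k/4$ nonzero components outside the support of $x$. Also,

$$|x_i-v_i^+|\le|x_i-v_i|+B\rho\,\mathbf 1_{x_i\ne0}.$$

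Thus $(x-v^+)/((B+C)\rho)$ meets the hypotheses of Lemmas 2 and 3. Some listed point therefore gives $\|\hat x-x\|\le(B+C)\rho\sqrt{\eta k}$.

Let $S\supset\operatorname{supp}x$ have size $k$. Since $\|\hat x_{S\setminus T}\|_1\le\|\hat x_{T\setminus S}\|_1$,

$$R_k(v')\le\|x_{T^c}\|_1\le\|(\hat x-x)_{S\triangle T}\|_1\le\sqrt{2k}\,\|\hat x-x\|\le R_k(v)/2.$$

Every iterate is a basic solution, so $R_k(v)$ has bit length bounded by a fixed polynomial in the input size. It therefore reaches zero after polynomially many rounds. Then (3.3) gives $v=x$.

Exact real arithmetic is unnecessary. The potential arguments hold for whichever cells and unit vectors are used, and all comparisons have constant slack. Inverse-polynomial approximations to $P$, $w$ and the normalizations suffice. The projections are convex quadratic programs, and we may discard branches having more than $\mu^{-2}$ of them. ∎

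Part 1 of Theorem 1 follows by applying Theorem 2 to $\mathcal K^{\varepsilon'}$ and using Lemma 1.

## 5 Hardness of Recovery in the Presence of a Decoy

Say that $(A,k)$ *imitates* a decoy with error $\delta$ if $k\ge1/\delta$ and the following hold.

- The coordinates split into groups $I_j$ with $\big||I_j|/k-m_j\big|\le\delta$.
- There are an inner product on $\ker A$ and a unit vector $h^*\in\ker A$ with the following property. For each unit $h\in\ker A$, the empirical law of $h_{I_j}$ is within quadratic Wasserstein distance $\delta$ of the law of $Z_j^a$, where $a=\langle h,h^*\rangle$.

**Theorem 3.** *Assume rETH. For every decoy and every $\delta>0$, recovery is hard on the pairs that imitate it with error $\delta$.*

The quantities in (3.1) are continuous in Wasserstein distance. Applying Theorem 3 to a decoy in $\mathcal K^{\varepsilon/2}$ therefore proves Part 2 of Theorem 1.

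We use three published results.

**(F1)** [20] Under rETH, for some $c>0$, no randomized algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula in time $O(2^{cN})$.

**(F2)** (Balog–Szemerédi–Gowers [18] and Green–Ruzsa [21].) Let $T$ be a finite subset of an abelian group. Its additive energy $\mathcal E(T)$ counts the solutions of $\xi_1-\xi_2=\xi_3-\xi_4$ in $T$. If $\mathcal E(T)\ge\gamma|T|^3$, there are $T'\subset T$, a subgroup $H$, and a generalized arithmetic progression $P$ of rank at most $C_\gamma$, such that

$$T'\subset H+P,\qquad\max(|T|,|H+P|)\le C_\gamma|T'|.$$

The integer $C_\gamma$ depends only on $\gamma$.

**(F3)** (Bourgain [22]; see also [23].) Let $r>2$. Select each character $\chi_y$ of a finite abelian group of order $Y$ independently with probability $Y^{2/r-1}$. With probability at least $1/2$, all combinations of the selected characters satisfy $\|\sum c_y\chi_y\|_{L^r}\le C_r\|c\|$, for the uniform probability measure.

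### 5.1 Encoding an assignment

Fix a prime $q\ge3$ and an integer $d$. Given a uniquely satisfiable formula on $N$ variables, with $N$ large, put

$$e=\lceil(\log_2N)/(3d)\rceil,\qquad\nu=2\lceil N/(de)\rceil.$$

Pad the formula to $de\nu/2$ variables using unit clauses, and negate each variable independently with probability $1/2$.

Record a permutation $\pi$ of $\{0,\dots,\nu-1\}$ by the string $s_\pi$ containing the $3e$ base-$2^d$ digits of each $\pi(i)$. The permutation *encodes* the assignment formed by the bits of $\pi(i)\bmod2^{de}$ for $i\ge\nu/2$.

A *question* is a triple $t=(t_1,t_2,t_3)$ of functions from digits to $\mathbb F_q$. There are $D=q^{3\cdot2^d}$ questions. The *answer* of $\pi$ is

$$z_\pi(t)=(t_1\circ s_\pi,\ t_2\circ s_\pi,\ t_3\circ s_\pi)\in\mathbb F_q^{9e\nu}.$$

Let $\mathcal Y$ be the vector space of all pairs $y=(t,z)$, and let $Y_\pi\subset\mathcal Y$ be the graph of the linear map $z_\pi$. Then

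$$\log_2|\mathcal Y|\le18N(\log_2q)/d+o(N). \tag{5.1}$$

**Lemma 4.** *One can list $\operatorname{poly}(N)$ efficient tests on $\mathcal Y$ such that the following holds with probability $1-o(1)$. For some permutation $\pi^*$ encoding the satisfying assignment, one test accepts all of $Y_{\pi^*}$ and at most a fraction $3/q$ of every other $Y_\pi$.*

*Proof.* The $\nu/2$ required residues are independent and uniform among $2^{de}=\Theta(N^{1/3})$ values. By Chernoff's bound, with probability $1-o(1)$ none is required more than $\lfloor\nu/2^{de}\rfloor$ times. An encoding then exists.

Exactly one encoding $\pi^*$ maximizes $\sum_ii\pi(i)$. Indeed, by exchanging two values, we see that the positions $i\ge\nu/2$ must receive the largest values in their residue classes, in increasing order. The remaining values must fill the other positions in increasing order.

Thus $\pi^*$ is the unique minimizer of

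$$\nu^3\,\#\{\text{violated clauses}\}-\sum_ii\pi(i)=\sum_{J,c}w_{J,c}\mathbf 1\{s_\pi(J)=c\}.$$

Here $J$ ranges over triples of digit positions, $c$ ranges over triples of digits, and the $w_{J,c}$ are known integers of polynomial size. Define

$$n_{c,c'}(\pi)=\sum_Jw_{J,c}\mathbf 1\{s_\pi(J)=c'\}.$$

These $2^{6d}$ integers determine the objective, so they distinguish $\pi^*$ from every other permutation. There are only $\operatorname{poly}(N)$ possibilities for them.

For each possibility $(n_{c,c'})$, read elements of $\mathbb F_q$ as integers in $\{0,\dots,q-1\}$. Accept $(t,z)$ if, for all $c$,

$$\sum_Jw_{J,c}\,z_1(J_1)z_2(J_2)z_3(J_3)=\sum_{c'}n_{c,c'}\,t_1(c'_1)t_2(c'_2)t_3(c'_3)$$

over the integers. For the correct possibility, these identities hold on $Y_{\pi^*}$. On any other graph, one difference is a nonzero cubic polynomial in the entries of $t$. The Schwartz–Zippel lemma finishes the proof. ∎

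### 5.2 A short fingerprint of a permutation

Fix a prime $p>q$ and an integer $\ell\ge3$. On $\mathbb F_p^\nu\times\mathbb F_p^\nu$, let

$$\beta((v,v'),(w,w'))=v\cdot w-v'\cdot w',\qquad\Gamma_\pi=\{(v,v'):v'_i=v_{\pi(i)}\}.$$

Write elements of $\mathcal G=(\mathbb F_p^{2\nu})^\ell$ as $\xi=(\xi^1,\dots,\xi^\ell)$, and extend $\beta$ to $\mathcal G$ by summation. Put

$$\Omega=\{\xi:\beta(\xi^i,\xi^j)=\beta(\xi^i\odot\xi^i,\xi^i)=0\text{ for all }i,j\}.$$

The subspace $S_\pi=\Gamma_\pi^\ell$ lies in $\Omega$ and equals its orthogonal complement. Its size is $Q=p^{\ell\nu}=\sqrt{|\mathcal G|}$. Note that $\log|\mathcal G|=O(N/\log N)$.

**Lemma 5.** *Every subspace $W\subset\Omega$ with $\dim W\ge\ell\nu-\ell+3$ lies in exactly one $S_\pi$.*

*Proof.* Each coordinate projection $W_i$ is totally isotropic, so its dimension is at most $\nu$. Suppose equality holds. Then $W_i=W_i^\perp$, and polarizing the cubic equation shows that $W_i$ is closed under $\odot$.

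Such an algebra has a basis of indicators of disjoint sets [24, Lemma 2.7]. By isotropy, each of these $\nu$ sets has at least two elements. Hence each has exactly two, one in each half. Thus $W_i=\Gamma_\pi$ for some $\pi$.

By the dimension assumption, this happens for some index $i_0$. Given $i\ne i_0$, let $W'=\{\xi\in W:\xi^i=\xi^{i_0}=0\}$. Its dimension exceeds $(\ell-2)(\nu-1)$, so some $W'_j$ has dimension $\nu$.

Apply the quadratic equations to $\xi$ and $\xi+\xi'$, with $\xi\in W$ and $\xi'\in W'$. They show that $W_i$ and $W_{i_0}$ lie in $(W'_j)^\perp=W'_j$. Hence $W_i\subset W_{i_0}=\Gamma_\pi$. Uniqueness follows because distinct $S_\pi$ intersect in dimension at most $\ell\nu-\ell$. ∎

Put $\omega_p=e^{2\pi\mathrm i/p}$. Let $U\subset\mathbb R^{\mathcal G}$ consist of the functions whose Fourier transform, with respect to $\omega_p^\beta$, is supported on $\{\beta(\xi,\xi)=0\}$. Let $\Pi$ be the orthogonal projection onto $U$. It is a rational matrix because this set is invariant under nonzero scalars. The unit vectors $\phi_\pi=Q^{-1/2}\mathbf 1_{S_\pi}$ belong to $U$.

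**Lemma 6.** *For every $g\in U$ and every $\pi$,*

$$\|g_{S_\pi}-\langle g,\phi_\pi\rangle\phi_\pi\|\le\|g\|/\sqrt p. \tag{5.2}$$

*Given $K,\eta>0$, there are $J,\ell$ such that the following holds for all sufficiently large $p$ and all $\nu$. Every $T\subset\Omega$ with $|T|\le KQ$ is covered by at most $J$ subspaces $S_\pi$ and a set $T^\circ$ satisfying $\|g_{T^\circ}\|\le\eta\|g\|$ for all $g\in U$.*

*Proof. Part 1.* Let $\varphi$ be the vector on the left of (5.2). Its Fourier transform vanishes on $S_\pi$ and is constant on each other coset. On such a coset, $\beta(\xi,\xi)$ is a nonconstant affine function. Hence $\|\Pi\varphi\|^2=\|\varphi\|^2/p$. Now use $\|\varphi\|^2=\langle g,\Pi\varphi\rangle$.

*Part 2.* Expanding the indicator of the quadric in characters and evaluating the Gauss sums gives

$$\Pi_{T,T}=\frac1p\Big(I+\sum_{c\in\mathbb F_p^*}M_c\Big),\qquad M_c(\xi,\xi')=Q^{-1}\omega_p^{c\beta(\xi,\xi')}.$$

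Let $\varrho(v)$ count the representations of $v$ as a difference in $T$. The full matrix $(\omega_p^{c\beta(v,v')})$ has norm $Q$, so

$$\|M_c\|^4\le\|M_cM_c^*\|_F^2=Q^{-4}\sum_{v,v'}\varrho(v)\varrho(v')\omega_p^{c\beta(v,v')}\le\mathcal E(T)/Q^3.$$

If $p\ge2/\eta^2$ and $\mathcal E(T)\le(\eta^2/2)^4Q^3$, we may therefore take $T^\circ=T$.

Otherwise, (F2) applies with $\gamma=(\eta^2/2)^4K^{-3}$. Since $\mathcal E(T)\le|T|^3$, it gives $|T'|\ge cQ$ for some $c=c(K,\eta)>0$. We have $|P|\le p^{C_\gamma}$, so $\dim H\ge\ell\nu-C_\gamma-1$ when $p\ge1/c$. Choose $\ell=C_\gamma+4$.

At least half of $T'$ lies in cosets of $H$ where $T'$ has density at least $1/(2C_\gamma)$. If $p>6C_\gamma$, Schwartz–Zippel shows that the forms defining $\Omega$ vanish identically on each such coset. By homogeneity, they vanish on its span.

By Lemma 5, all these cosets lie in the unique $S_\pi$ containing $H$. Removing this subspace deletes at least $cQ/2$ points of $T$. We repeat at most $2K/c$ times. ∎

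### 5.3 Prescribing the distributions

Select each $y\in\mathcal Y$ independently with probability $|\mathcal Y|^{-1/D}$, obtaining a set $\mathcal R$. Define $r\in(2,3]$ by $2/r=1-1/D$.

The event $Y_{\pi^*}\subset\mathcal R$ has probability $1/|\mathcal Y|$. Conditioning on it only adds $D$ points to an independent sample. Thus, with probability at least $1/(2|\mathcal Y|)$, both this event and the inequality in (F3) hold, with constant $C_r+\sqrt D$. Assume this outcome, and use the correct test from Lemma 4.

For $y=(t,z)$, $j\in\{1,2,3\}$ and a digit index $f\le3e$, form the vector

$$\Big(\big(t_j(f\text{th digit of }i)\big)_{i<\nu},\ \big(z_j(i,f)\big)_{i<\nu}\Big)\in\mathbb F_p^{2\nu},$$

again reading its entries as integers. All these vectors lie in $\Gamma_\pi$ exactly when $y\in Y_\pi$. Call $\xi$ *compatible* with $y$ if $\xi^1$ is $\beta$-orthogonal to all of them. If $y\in Y_\pi$, every point of $S_\pi$ is compatible with $y$. Otherwise, at most a fraction $1/p$ is.

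Let $\mathcal V$ be the rational subspace of arrays $f\in\mathbb R^{\mathcal G\times\mathcal Y}$ such that

1. $f(\xi,cy)=f(\xi,y)$ for all $c\in\mathbb F_q^*$;
2. $f(\cdot,y)\in U$ for all $y$;
3. $f(\xi,y)=0$ unless $\xi\in\Omega$, $y\in\mathcal R$, the test accepts $y$, and $\xi$ is compatible with $y$.

It contains the unit vector $f^*=\phi_{\pi^*}\otimes D^{-1/2}\mathbf 1_{Y_{\pi^*}}$.

Let $\zeta$ be a centered, finitely supported random variable with variance $\sigma^2$. For $c\in\mathbb R^{\mathcal Y}$ invariant under $\mathbb F_q^*$, define the real random variable

$$\Xi(c)=D^{-1/2}\sum_{t'}\zeta_{t'}\sum_{t,z}c(t,z)\,\omega_q^{t\cdot t'+z\cdot z'}.$$

Here $t'$ ranges over questions, the $\zeta_{t'}$ are independent copies of $\zeta$, and $z'$ is independent and uniform. By Parseval's identity and (F3),

$$\mathbb E\Xi(c)=0,\qquad\mathbb E\Xi(c)^2=\sigma^2\|c\|^2,\qquad\mathbb E|\Xi(c)|^r\le C_{D,\zeta}\|c\|^r, \tag{5.3}$$

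where the last inequality requires $\operatorname{supp}c\subset\mathcal R$.

Let $\mathcal L\subset\mathcal G$ be the solution set of $\ell\nu$ uniformly random affine equations. The events $\xi\in\mathcal L$ are pairwise independent and have probability $1/Q$. Each fixed $S_\pi$ meets $\mathcal L$ exactly once with probability at least $1-2/p$. Using independent copies $\Xi_\xi$ of $\Xi$, put

$$F(f)=\sqrt Q\sum_{\xi\in\mathcal L}\Xi_\xi(f(\xi,\cdot)).$$

Then $\mathbb EF(f)^2=\sigma^2\|f\|^2$ for every array satisfying condition 1. Moreover,

$$F(f^*)\text{ has exactly the law of }\zeta\text{, conditional on }|\mathcal L\cap S_{\pi^*}|=1. \tag{5.4}$$

**Lemma 7.** *Given $\delta'>0$, choose $q$ sufficiently large in terms of $\delta'$ and $\zeta$. For every $d$, there is $\ell$ such that, for all sufficiently large $p$, every unit $f\in\mathcal V$ satisfies*

$$\big|\mathbb Ee^{\mathrm isF(f)}-\mathbb Ee^{\mathrm is(a\zeta+\bar a\sigma G)}\big|\le\delta'\qquad(|s|\le1/\delta'),$$

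*where $a=\langle f,f^*\rangle$. The parameters do not depend on the formula, and they can be shared by finitely many laws $\zeta$.*

*Proof.* We choose $q$ and $d$ first, then $K$ large and $\eta$ small, then $J,\ell$ from Lemma 6, and finally $p$.

*Part 1: Decomposition.* Apply Lemma 6 to

$$T=\{\xi:\|f(\xi,\cdot)\|^2>1/(KQ)\}.$$

List the resulting permutations, together with $\pi_0=\pi^*$, without repetition as $\pi_j$. Define

$$c_j(y)=\langle f(\cdot,y),\phi_{\pi_j}\rangle\,\mathbf 1\{y\in Y_{\pi_j}\}.$$

For $y\notin Y_{\pi_j}$, compatibility gives $|\langle f(\cdot,y),\phi_{\pi_j}\rangle|^2\le\|f(\cdot,y)\|^2/p$. Together with (5.2), this shows that the restriction of $f$ to $S_{\pi_j}\times\mathcal Y$ is within $2/\sqrt p$ of $\phi_{\pi_j}\otimes c_j$.

Two distinct subspaces share at most $Q/p$ points, so the restriction of $f$ to their intersection has norm at most $3/\sqrt p$. Let $f'$ be the restriction of $f$ to $\xi\notin T\cup\bigcup_jS_{\pi_j}$. Then

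$$f=\sum_j\phi_{\pi_j}\otimes c_j+f'+f'',\qquad\|f''\|\le\eta+O(J^2/\sqrt p).$$

Likewise, $\sum_j\|c_j\|^2+\|f'\|^2=1+O(\eta+J^2/\sqrt p)$. The term $F(f'')$ is negligible in mean square.

With probability $1-O(J^2/p)$, the set $\mathcal L$ meets each $S_{\pi_j}$ once, at distinct points. Conditional on such an $\mathcal L$, the variable $F(f-f'')$ is a sum of independent variables: $F(f')$ and one copy of each $\Xi(c_j)$.

*Part 2: The spread term.* The conditional variance of $F(f')$ is $\sigma^2W$, where

$$W=Q\sum_{\xi\in\mathcal L}\|f'(\xi,\cdot)\|^2.$$

Pairwise independence gives $\mathbb EW=\|f'\|^2$ and $\operatorname{Var}W\le1/K$. By (5.3), the absolute $r$th moments of the summands of $F(f')$ total at most $C_{D,\zeta}K^{1-r/2}W$. Lyapunov's central limit estimate lets us replace $F(f')$ by $\sigma\|f'\|G$, with an error tending to zero as $K\to\infty$.

*Part 3: The fingerprint terms.* Regard $c_j$ as a function of $t$, and let $\hat c_j$ be its unitary Fourier transform. Since $z_{\pi_j}$ is linear, $z'$ only translates the frequencies. Hence

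$$\Xi(c_j)\overset d=\sum_{t'}\hat c_j(t')\zeta_{t'}.$$

For $t'\ne0$, scalar invariance gives $\hat c_j(t')^2\le\|c_j\|^2/(q-1)$. For $j\ne0$, Lemma 4 gives $\hat c_j(0)^2\le3\|c_j\|^2/q$. The one remaining coefficient is $\hat c_0(0)=a$.

Thus these terms consist of $a\zeta$ and an independent sum whose coefficients are $O(q^{-1/2})$ and whose variance is bounded. Replacing that sum by a Gaussian changes its characteristic function by $O_\zeta(|s|^3q^{-1/2})$, independently of $d$ and $J$. The total Gaussian variance is $\sigma^2(1-a^2)+O_\zeta(\eta+J^2/\sqrt p)$, as required. ∎

### 5.4 Proof of Theorem 3

Perturb the decoy slightly so that its data are rational and its support mass is less than one. Take groups of size $|I_j|=\lceil m_jk\rceil$. For each $i\in I_j$, draw an independent functional $F_i$ with $\zeta=X_j-\mathbb EX_j$, and set $u_i=\mathbb EX_j$. Write $\Phi f=(F_i(f))_i$.

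The subspace $\Phi\mathcal V$ is rational. Indeed, scalar invariance lets us replace $\omega_q^s$ by $1$ when $s=0$ and by $-1/(q-1)$ otherwise. The common factor $\sqrt{Q/D}$ does not affect the subspace. Compute a rational matrix $A$ with kernel $\Phi\mathcal V$, and put $b=Au$. Then

$$b=Ax,\qquad x=u+\Phi f^*.$$

Let $\Lambda=|\mathcal G||\mathcal Y|$. Both $\dim\mathcal V$ and the norms of the $F_i$ are at most a fixed power of $\Lambda$. Choose $k=\Lambda^{C_0}$ for a large absolute constant $C_0$.

Apply Hoeffding's inequality on a net of the unit sphere of $\mathcal V$. With high probability, in each group and uniformly over this sphere, the empirical second moment of $\Phi f$ is within $o(1)$ of its expectation. The same holds for its characteristic function on $[-1/\delta',1/\delta']$.

Convergence of characteristic functions and second moments implies Wasserstein convergence, uniformly over the compact family $(Z_j^a)_a$. For small $\delta'$, Lemma 7 therefore shows that $(A,k)$ imitates the decoy with error $\delta$. The second moment estimate also shows that $\Phi$ is injective. We use the inner product transported from $\mathcal V$, with $h^*=\Phi f^*$.

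By (5.4), $\mathbb P(x_i\ne0)\le\mathbb P(X_j\ne0)+2/p$ for $i\in I_j$. For large $p$, the vector $x$ is thus $k$-sparse with high probability. A recovery algorithm returns $x$. Inverting $\Phi$ then gives $f^*$, whose support reveals $\pi^*$ and the satisfying assignment.

Try every test from Lemma 4, and repeat the sampling $O(|\mathcal Y|)$ times. Impose the polynomial time limit on every call and verify each proposed assignment. The running time is $\Lambda^{O(1)}\operatorname{poly}(N)$, where the exponent of $\Lambda$ is independent of $d$. By (5.1), this is

$$2^{O(N\log q/d)+o(N)}.$$

Since $q$ was fixed before $d$, a sufficiently large $d$ contradicts (F1). ∎

## 6 Sharp Recovery Thresholds

We first consider conditions that accept all sufficiently spread vectors.

**Corollary 1.** *Suppose that $\mathcal K$ contains every profile with $L\ge L_0$, for some $L_0$. Suppose also that it contains the profile of one vector violating (1.1). Under rETH, recovery under $\mathcal K^\varepsilon$ is hard for every $\varepsilon>0$.*

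*Proof.* Let $h$ be that vector. Split the measure $\frac1k\sum_{h_i\ne0}\delta_{|h_i|}$ as $\mu_++\mu_-$, where both parts have the same first moment $M$ and $\mu_+$ has mass at most one. To do so, take for $\mu_+$ a suitable fraction of the mass on a violating set.

For each pair of atoms $s$ of $\mu_+$ and $s'$ of $\mu_-$, create a type of mass $(s+s')\mu_+(s)\mu_-(s')/M$. Its variable equals $s+s'$ with probability $s'/(s+s')$, and equals zero otherwise. After centering, its values are $s$ and $-s'$. This decoy has the profile of $h$ at $a=\pm1$.

Multiply all masses by $1-\kappa$, and add a Bernoulli type with parameter $p'$ and mass $\kappa/p'$. For small $\kappa$, the profiles with $\bar a\le\kappa$ lie in $\mathcal K^{\varepsilon/2}$, by mean-square continuity for $E$ and Jensen's inequality for $L$. For small $p'$, all other profiles have $L^a\ge L_0$. Apply Theorem 3. ∎

**Remark 1.** Fix $0\le\omega<1$. The vector with $k$ entries $1$ and $3k$ entries $1/3$ violates (1.1). It satisfies (3.2) with a margin, as do all profiles with $L\ge3$. By Corollary 1 and Lemma 1, the two-level penalty is therefore hard to minimize even on matrices for which it recovers every $k$-sparse signal.

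Next, let $\delta_{tk}$ be the least $\delta$ such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $\lceil tk\rceil$-sparse $v$. A *feasible-set decoder* is one whose output distribution depends only on $k$ and $\{u:Au=b\}$. This includes equality-constrained reweighted $\ell_1$ and least squares methods, provided their schedules, restarts and tie-breaking depend only on these data.

**Corollary 2.** *Assume rETH, and let $t\ge4/3$ and $c=\sqrt{1-1/t}$. For every $\varepsilon>0$, no polynomial-time feasible-set decoder recovers all $k$-sparse signals under $\delta_{tk}\le c+\varepsilon$. Since basis pursuit succeeds under $\delta_{tk}<c$ [4], the threshold is exactly $c$.*

*Proof.* Take two Bernoulli types. The first has parameter $1-c$ and support mass $1-\kappa$. The second has parameter $p'$ and support mass $\kappa$. We let $\kappa$, then $p'$, and then the imitation error be sufficiently small. Since $1-c\le1/2$,

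$$E_{h^*}(t)=\frac{c^2+(t-1)(1-c)^2}{c}+o(1)=\frac{2c}{1+c}+o(1).$$

Let $W$ be the subspace of null vectors with $a=0$. For $w\in W$, we have $\|w\|=O(\kappa^{-1/2})\|w_{I_2}\|$. The vector $w_{I_2}$ is nearly Gaussian on about $\kappa k/p'$ coordinates. Hence any $\lceil tk\rceil$ of them carry an arbitrarily small fraction of its norm.

Define a projection $M$ onto $W$ by requiring $(Mv)_{I_2}$ to be the orthogonal projection of $v_{I_2}$ onto $\{w_{I_2}:w\in W\}$. Then $\|M\|=O(\kappa^{-1/2})$, and $\|Mv\|=o(\|v\|)$ for $\lceil tk\rceil$-sparse $v$. Since $h^*_{I_2}$ is arbitrarily close to a sparse vector, also $\|Mh^*\|=o(\|h^*\|)$.

Let $A'$ be $I-M$ followed by the orthogonal projection onto $(h^*-Mh^*)^\perp$. Then $\ker A'=\ker A$. On sparse vectors, $A'$ is asymptotically the orthogonal projection onto $(h^*)^\perp$. Thus

$$\frac{1-c}{1+c}-o(1)\le\frac{\|A'v\|^2}{\|v\|^2}\le1+o(1).$$

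Rescale $A'$ and approximate it by a rational matrix with the same kernel. This gives $\delta_{tk}\le c+\varepsilon$. A feasible-set decoder behaves identically on this matrix and on $A$, so Theorem 3 applies. ∎

Finally, consider the normalization studied in [5]:

$$\|A\|\le1,\qquad\|Av\|^2\ge\alpha\|v\|^2\quad\text{for all $2k$-sparse }v. \tag{6.1}$$

The sharp threshold for basis pursuit is $\alpha=3-2\sqrt2\approx0.1716$ [4,5].

**Corollary 3.** *Put*

$$\alpha^*=\sup_{\text{decoys}}\ \min_{a\in[-1,1]}\big(1-E^a(2)\big).$$

*Recovery under (6.1) is possible in polynomial time for every $\alpha>\alpha^*$. Under rETH, it is hard for every $\alpha<\alpha^*$. Moreover, $0<\alpha^*\le1/7$.*

*Proof. Part 1.* For a null vector $h$ and $|T|\le2k$, (6.1) gives $\alpha\|h_T\|^2\le\min_s\|h_T-sh\|^2$. Equivalently, $E_h(2)\le1-\alpha$. Conversely, this null space condition implies (6.1) for the orthogonal projection with the same kernel.

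The profiles of such vectors form a well-posed condition, because

$$\alpha\|h\|^2\le|h|_{[2k]}R_{2k}(h)\le\|h\|R_{2k}(h)/\sqrt{2k}.$$

Theorems 2 and 3 now give the threshold. The Bernoulli decoy with parameter $1/4$ and mass $4$ has $Z^a\ne0$ almost surely for every $a$. Compactness gives $\alpha^*>0$.

*Part 2.* Consider $Z=X-\mathbb EX+\sigma G/4$, whose second moment is $17\sigma^2/16$. For each type, it suffices to delete an event of probability at most $2p$, where $p=\mathbb P(X\ne0)$, leaving second moment at most $17\sigma^2/112$.

We may assume $\sigma=1$ and $p<1/2$. Put $w=p/(1-p)$ and $u=|\mathbb EX|$. Cauchy–Schwarz gives $u^2\le w$. On $\{X=0\}$, the variable $|Z|$ has the law of $|u+G/4|$.

Delete $\{X\ne0\}$ and a fraction $w$ of $\{X=0\}$. Choose this fraction at random from $\{G>0\}$, continuing into $\{G<0\}$ if necessary. The remaining second moment is $\varphi(u)/(1+w)$, where

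$$\varphi(u)=(1-w)\big(u^2+\tfrac1{16}\big)-\gamma u\min(w,1-w),\qquad\gamma=(2\pi)^{-1/2}.$$

By convexity, it suffices to check $u=0$, where the bound is immediate, and $u=\sqrt w$.

For $w\ge1/2$, we have $\varphi(\sqrt w)\le(1-w)(w-0.2)\le0.16$, which is enough. For $w\le1/2$, the required inequality is

$$\tfrac5{56}+w^2+\gamma w^{3/2}\ge\tfrac{11}{14}w.$$

It follows from $w^2\ge\frac w2-\frac1{16}$, $w^{3/2}\ge\frac{3w}4-\frac1{16}$ and $0.39<\gamma<0.4$. ∎

## 7 Conclusion

Under rETH, and up to an arbitrarily small margin, a well-posed sorted null space condition permits polynomial-time recovery exactly when it excludes decoys. One method, reweighted sorted $\ell_1$ minimization with restarts, covers every tractable case. It improves on $\ell_1$ minimization for matrices of unit spectral norm. No efficient method improves on it for conditions that accept all sufficiently spread vectors.

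Two limitations remain. The degree of the polynomial depends on the margin and is far too large for practical use. Also, Corollary 2 does not determine the restricted isometry threshold for decoders that exploit the particular rows of $A$.
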